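# A short convergence proof for the midpoint generalized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Śmietański concerns the midpoint generalized Newton method near a BD-regular zero $x^*$ of a locally Lipschitz function $F$. If $F(y)-V(y-x^*)=o(\|y-x^*\|)$ for $V\in\partial_BF(y)$, then the iterates and the residuals converge locally and superlinearly. If this remainder is of second order, the convergence is quadratic. We give a short, self-contained proof. It compares the current point with the point halfway to $x^*$, and all the conclusions follow from one explicit error bound. The comparison also supplies a step missing from the published argument. Directional differentiability is not assumed.

**Keywords:** nonsmooth equations, generalized Newton method, midpoint rule, B-differential, superlinear convergence.

**2020 Mathematics Subject Classification:** 49M15, 65H10, 90C30.

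## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. It arises, for instance, as the stationarity condition for an $\mathrm{LC}^1$ objective function, that is, one with a locally Lipschitz gradient.

Generalized Newton methods for (1) go back to Kummer [6] and to Qi and Sun [9]. The version with the B-differential is due to Qi [8]. For smooth systems, Cordero and Torregrosa [3] studied variants of Newton's method derived from quadrature rules, and Śmietański [10, 11] carried such variants over to nonsmooth problems. The main result of [11], Theorem 3.2 there, describes the local convergence of the midpoint variant. Our purpose is to prove that theorem in full by a simpler argument.

The proof in [11] first shows that a step is well defined. For this it uses Qi's lemma on bounded inverses, semicontinuity of the B-differential, the convergence theorem for the ordinary generalized Newton method and the Banach perturbation lemma. It then estimates the errors and, by a separate chain of inequalities, the residuals. Its central estimate, formula (27) of [11], applies the remainder hypothesis at the current iterate to a matrix taken at the midpoint. The hypothesis does not cover that pair, and Example 1 below shows that a further argument is required.

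Our proof rests on one observation. Place the solution at the origin. The ordinary Newton step from $x$ lands almost at $0$, so the midpoint is almost $x/2$. Also, $F(x)$ is almost $2F(x/2)$. A matrix that reproduces the value of $F$ at the midpoint therefore almost reproduces it at $x$. We invoke none of the four auxiliary results just listed. Apart from compactness and one-variable calculus, only the theorems of Rademacher and Fubini are needed.

Several ingredients are classical. The bound on inverses is part of [8, Lemma 2.6], and we reprove it. The estimate of the ordinary Newton step is the usual one [6, 8, 9], and residuals are compared with errors as in [8, 11]. Differentiating $F(tx)/t$ is the idea behind Euler's theorem on homogeneous functions. Working on almost every segment is the device used for Clarke's mean value theorem [2, Proposition 2.6.5]. What we contribute is their combination for the midpoint step. Our comparisons refer to [11], as we have not been able to consult the text of [10].

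Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 gives two examples on which the proof does not depend.

## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm, and write $S(x,r)$ for the open ball of radius $r$ about $x$.

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Let $D_F$ be the Borel set on which $F$ is differentiable, with Jacobian $JF$. By Rademacher's theorem, its complement has measure zero. The *B-differential* of $F$ at $y$ is

$$\partial_BF(y)=\Big\{\lim_{j\to\infty}JF(y_j):\ y_j\in D_F,\ y_j\to y\Big\}.$$

This set is nonempty, and it contains $JF(y)$ when $y\in D_F$. Its elements have norm at most $L$ if $F$ is $L$-Lipschitz near $y$. The function $F$ is *BD-regular* at $x^*$ if every matrix in $\partial_BF(x^*)$ is nonsingular.

For $\rho>0$ define the nondecreasing function

$$\omega(\rho)=\sup\left\{\frac{\|F(y)-F(x^*)-V(y-x^*)\|}{\|y-x^*\|}:\ 0<\|y-x^*\|\le\rho,\ V\in\partial_BF(y)\right\}.$$

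In this notation the hypothesis of [11] (see also [7]) reads as follows.

**Assumption A.** *The function $F$ satisfies A at $x^*$ if $\omega(\rho)\to0$ as $\rho\downarrow0$. It satisfies A with degree $p>0$ if $\omega(\rho)=O(\rho^p)$.*

Assumption A is also known as G-semismoothness, after Gowda [4]; see [1, Section 2.2]. Relations between conditions of this type and directional differentiability are studied by Klatte and Kummer [5].

Notation: from now on $x^*$ is a solution of (1), and outside the statement of Theorem 3.2 we translate it to $x^*=0$. We fix $r_0,L>0$ such that $F$ is $L$-Lipschitz on $S(0,r_0)$. By the definition of $\omega$,

$$\|F(y)-Vy\|\le\omega(\rho)\|y\|\qquad\text{for }\|y\|\le\rho,\ V\in\partial_BF(y). \tag{2}$$

## 3. The midpoint generalized Newton method

One step of the method, formula (20) of [11], takes $x=x^{(k)}$ to $x^+=x^{(k+1)}$ by

$$z=x-V^{-1}F(x),\qquad m=\tfrac12(x+z),\qquad x^+=x-W^{-1}F(x), \tag{3}$$

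where $V\in\partial_BF(x)$ and $W\in\partial_BF(m)$ are arbitrary. We begin with the comparison between $x$ and $x/2$.

**Lemma 3.1.** *If $0<\rho<r_0$ and $\|x\|\le\rho$, then*

$$\|F(x)-2F(x/2)\|\le\omega(\rho)\|x\|. \tag{4}$$

*Proof.* For each $t\in[\frac12,1]$ the set $\{x:tx\notin D_F\}$ has measure zero. By Fubini's theorem, almost every $x$ in the ball $\|x\|\le\rho$ therefore satisfies $tx\in D_F$ for almost every $t\in[\frac12,1]$. For such $x$ the function $t\mapsto F(tx)/t$ is Lipschitz on $[\frac12,1]$, and (2) gives

$$\left\|\frac{d}{dt}\frac{F(tx)}{t}\right\|=\frac{\|JF(tx)\,tx-F(tx)\|}{t^2}\le2\omega(\rho)\|x\|$$

for almost every $t$. Integration over $[\frac12,1]$ yields (4). With $\rho$ fixed, both sides of (4) are continuous in $x$, so it holds on the whole ball. □

**Theorem 3.2** (Theorem 3.2, [11])**.** *Let $F$ be locally Lipschitz with $F(x^*)=0$. Suppose that $F$ is BD-regular at $x^*$ and satisfies A there. Then, for every $x^{(0)}$ in some neighborhood of $x^*$ and every choice of the matrices, the iteration (3) is well defined and converges superlinearly to $x^*$. If $F(x^{(k)})\ne0$ for all $k$, then also*

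$$\lim_{k\to\infty}\frac{\|F(x^{(k+1)})\|}{\|F(x^{(k)})\|}=0. \tag{5}$$

*If A holds with degree $p$, then $\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^{1+p})$. In particular, degree $1$ gives quadratic convergence.*

*Proof.* **The neighborhood.** There are $C>0$ and $r\in(0,r_0)$ such that $\|u\|\le C\|JF(y)u\|$ for all $u\in\mathbb R^n$ and $y\in D_F\cap S(0,r)$. Otherwise $JF(y_j)u_j\to0$ for some $y_j\to0$ and unit vectors $u_j$, and a convergent subsequence of the bounded pairs $(JF(y_j),u_j)$ would give a singular element of $\partial_BF(0)$. The inequality passes to limits of Jacobians. Hence every matrix in $\partial_BF(y)$, $y\in S(0,r)$, has an inverse of norm at most $C$. Put $K=C(3+2LC)$ and decrease $r$ so that $K\omega(r)\le\frac12$.

**One step.** The origin is a fixed point of (3), so let $0<\|x\|<r$ and put $\varepsilon=\omega(\|x\|)$. By (2),

$$\|z\|=\|V^{-1}(Vx-F(x))\|\le C\varepsilon\|x\|\le\tfrac12\|x\|. \tag{6}$$

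Thus $\|m\|\le\|x\|$, so $W$ is invertible with $\|W^{-1}\|\le C$, and $x^+$ is defined.

Let $R(y)=F(y)-Wy$. This function is $2L$-Lipschitz on $S(0,r)$, and $\|R(m)\|\le\varepsilon\|x\|$ by (2). Moreover, $R(x)-2R(x/2)=F(x)-2F(x/2)$. Using in turn Lemma 3.1, the identity $m-x/2=z/2$, and (6), we get

$$\|R(x)\|\le\varepsilon\|x\|+2\|R(x/2)\|\le\varepsilon\|x\|+2\|R(m)\|+2L\|z\|\le(3+2LC)\,\varepsilon\|x\|.$$

Since $x^+=-W^{-1}R(x)$, it follows that

$$\|x^+\|\le K\,\omega(\|x\|)\,\|x\|\le\tfrac12\|x\|. \tag{7}$$

**The rates.** By (7), iterates starting in $S(0,r)$ stay there and tend to $0$. The same bound gives superlinear convergence because $\omega(\rho)\to0$, and order $1+p$ when $\omega(\rho)=O(\rho^p)$. Finally, (6) implies $\|x\|\le2\|x-z\|\le2C\|F(x)\|$. Therefore

$$\|F(x^+)\|\le L\|x^+\|\le2CLK\,\omega(\|x\|)\,\|F(x)\|,$$

which proves (5). □

**Remark 3.3.** *The statement in [11] also assumes a bound $\gamma$ on the norms of the matrices in $\partial_BF(x^*)$. This always holds with $\gamma=L$. The condition $F(x^*)=0$ is implicit there.*

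## 4. Examples and conclusions

The first example shows why a small remainder and bounded inverses, the two facts cited for formula (27) of [11], do not by themselves control the midpoint step.

**Example 1.** Let $n=1$, $F(0)=0$ and

$$F(x)=a(x)x,\qquad a(x)=3+\cos(\pi\log_2|x|)\qquad(x\ne0).$$

This function is Lipschitz. Run (3) with the number $a(y)$ in place of an element of $\partial_BF(y)$. The remainder $F(y)-a(y)y$ vanishes, and $2\le a(y)\le4$. Yet at $x=\pm4^{-j}$ we have $z=0$, $a(x)=4$ and $a(m)=2$, so $x^+=-x$. The iteration thus cycles arbitrarily close to the solution.

This does not contradict Theorem 3.2, since $a$ is not a selection of $\partial_BF$. It shows that a proof must use more about the matrices than those two facts. Lemma 3.1 uses that (2) holds for the actual derivatives of $F$.

If $F$ is directionally differentiable at $0$, then $F(x)-2F(x/2)=o(\|x\|)$ also follows from the positive homogeneity of $F'(0;\cdot)$. The second example, of a familiar type, shows that this shortcut would not prove the whole theorem.

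**Example 2.** Let $n=1$, $F(0)=0$ and, for small $x\neq0$,

$$F(x)=x\,(2+\sin\theta(x)),\qquad\theta(x)=\ln\ln(1/|x|).$$

Then

$$F'(x)=\frac{F(x)}{x}-\frac{\cos\theta(x)}{\ln(1/|x|)}.$$

Hence $F$ is Lipschitz near $0$, $\partial_BF(0)=[1,3]$, and $\omega(\rho)\le1/\ln(1/\rho)$ for small $\rho$. Theorem 3.2 applies, although $F(x)/x$ has no limit as $x\downarrow0$.

In summary, at a BD-regular zero satisfying Assumption A, the midpoint method needs only one inequality beyond the usual generalized Newton estimates, namely (4). It leads to the error bound (7), from which superlinear convergence, superlinear decrease of the residuals and, under A with degree $1$, quadratic convergence all follow.
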